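# When Homogeneous Data Types Can Be Eliminated from State-Bounded Relational Multiagent Systems with Generic Conversations

Claude

*Autonomous unpublished manuscript*

## Abstract

Calvanese, Delzanno and Montali verify state-bounded relational multiagent systems (RMASs) by compiling dense orders away. Their compilation is exact for properties that follow a data object only while it is stored. We determine how far elimination can go when all finite conversations must be preserved. We consider *generic* sets of conversations, that is, sets closed under all renamings of data objects, and homogeneous data types with finitely many relations. We show that such a type can be replaced by a dense order, in every state-bounded RMAS with generic conversations and preserving state-boundedness, if and only if it has an indiscernible sequence over which its relations have finite VC dimension. It can be replaced by pure equality if and only if some such sequence is also symmetric. The main step is a lower bound: for every homogeneous type that fails a condition, we construct a generic protocol from which it cannot be eliminated. In particular, a dense order cannot always be replaced by equality, and whether it can in a given generic, state-bounded system is undecidable.

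## 1 Introduction

We study the limits of data type elimination in the relational multiagent systems of Calvanese, Delzanno and Montali (2015). In an RMAS, agents keep typed data in private databases, obtain new objects from services, and exchange messages. Extending work on equality-only data (Bagheri Hariri et al. 2013), these authors prove that verification is decidable for state-bounded RMASs with dense orders. Their proof removes the order: a table records the comparisons between the objects currently stored, and the objects themselves become interchangeable names. The system stays state-bounded, and their logic cannot tell the difference, because it loses track of an object once the system forgets it.

An observer who logs the messages does not lose track. Can elimination be improved to satisfy this observer? It clearly cannot if the log reveals the order, as it does when tickets are issued in increasing order. The question is therefore about systems whose set of conversations is *generic*, that is, closed under all permutations of the data. Such a system uses the relations of its data type only as an implementation aid. We answer the question for all homogeneous types with finitely many relations, and for both targets that the original decidability theorem offers: equality and dense order. In each case, elimination is always possible exactly when the type contains one well-behaved indiscernible sequence (Theorem 4.1).

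The closest earlier results are the generic collapse theorems for first-order queries. Baldwin and Benedikt (2000) show that generic queries collapse to equality over stable structures, and to order over structures of finite VC dimension; see Benedikt and Hrushovski (2023) for later developments. Gurevich showed that order itself cannot be removed from such queries (see Libkin 2004, Ch. 5). Our positive direction adapts the Baldwin–Benedikt use of indiscernibles to systems with bounded memory. Our main contribution is the converse, which gives a lower bound for *every* homogeneous type that fails the criterion. The resulting boundaries are neither stability nor finite VC dimension. To our knowledge, no such characterization was known for RMASs or for register automata over homogeneous structures (Bojańczyk, Klin and Lasota 2014).

## 2 Relational Multiagent Systems and Their Conversations

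We use the RMASs and the synchronous semantics of Calvanese, Delzanno and Montali (2015), and recall what we need.

Each agent has a database over pairwise disjoint data types. A communicative rule "$Q$ **enables** $M(\vec x)$" allows it to send a message whose payload answers the first-order query $Q$. Each step exchanges one message, and sender and receiver react by applying effects $Q\rightsquigarrow \mathbf{add}\,A,\ \mathbf{del}\,D$ in parallel. Added facts may contain service calls, which return nondeterministically chosen objects. A specification, including its facets and constraints, mentions finitely many constants. The institutional agent $\mathsf{inst}$ stores the names of all active agents. The RMAS is *state-bounded* if there is a uniform bound on the number of objects in each reachable agent database.

### 2.1 Data Types

A data type $T=\langle\Delta_T,\mathcal R_T\rangle$ is an infinite set with rigid relations, including equality. We call it *homogeneous* if $\mathcal R_T$ is finite and every isomorphism between finite substructures extends to an automorphism. Our two reference types are

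$$\mathit{Eq}=\langle\mathbb R,\{=\}\rangle,\qquad \mathit{Ord}=\langle\mathbb R,\{<,=\}\rangle .$$

Throughout, $r\ge2$ bounds the arities in $\mathcal R_T$. The *atomic type* of a tuple over a set $F$ is the set of atomic formulae with parameters in $F$ that it satisfies.

A sequence $a_1,a_2,\dots$ of distinct objects is *indiscernible* if, for each $n$, all tuples $(a_{i_1},\dots,a_{i_n})$ with $i_1<\dots<i_n$ have the same atomic type. It is *symmetric* if this holds for all tuples of distinct indices. Sequences are infinite unless we say otherwise.

Let $\varphi(\vec x;\vec y)$ be atomic, with $|\vec x|=|\vec y|=r$, where not all variables need occur. It *shatters* a finite set $P$ of $r$-tuples if every subset of $P$ equals $\{\vec t\in P\mid\varphi(\vec t;\vec c)\}$ for some $\vec c\in\Delta_T^r$. An indiscernible sequence is *thin* if no atomic formula shatters arbitrarily large sets of tuples of its members. Notice that $\vec c$ ranges over the whole type.

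### 2.2 Generic Conversations

Some message names are declared *public*. A *conversation* is the sequence of public messages, with their payloads, exchanged in a finite run. An *RMAS over $T$* is one whose public payloads have type $T$ and all of whose types are homogeneous.

A set of conversations is *generic* if it is closed under all permutations of $\Delta_T$. Membership then depends only on message names and on equalities between payload objects. We identify generic sets over different domains when they contain the same equality patterns.

We write $\mathrm{Gen}(T)$ for the class of generic sets that are the set of conversations of a state-bounded RMAS over $T$.

### 2.3 Register Form

A *$T$-automaton* with $k\ge1$ registers has configurations $Q\times\Delta_T^k$, where $Q$ is a finite set of control states. It has a nonempty set of initial configurations, and a set of transitions labelled by public messages or by $\varepsilon$. Both sets are invariant under the automorphisms of $T$. For homogeneous $T$, this means that they are given by quantifier-free formulae. These are register automata with guessing (Kaminski and Francez 1994; Bojańczyk, Klin and Lasota 2014).

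We write $p\xrightarrow{u}q$ if a path from $p$ to $q$ reads the word $u$. A *trace* is a word read from an initial configuration. If some control states are designated as final, the automaton *recognizes* the traces that can end in them.

**Lemma 2.1.** *Let $T$ be homogeneous and $L$ generic. Then $L\in\mathrm{Gen}(T)$ if and only if $L$ is the set of traces of a $T$-automaton.*

*Proof.* In a state-bounded RMAS, $\mathsf{inst}$ stores all active names, so a global state contains boundedly many objects. Automorphisms of the types other than $T$ that fix their constants preserve runs and public messages. We may thus identify states related by them. By homogeneity, a state is then described by one of finitely many control states and a bounded tuple of $T$-objects.

Keep the constants of type $T$ in additional registers that never change, and let these start with any automorphic image of the actual constants. This gives a $T$-automaton whose traces are the automorphic images of the words of $L$. By genericity, these are exactly the words of $L$.

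Conversely, $\mathsf{inst}$ alone can simulate an automaton by sending messages to itself. Flags hold the control state. Unary relations hold the registers and candidates for the next registers and the next payload. A private message redraws all candidates, using one service for each.

For each transition formula, another private message is enabled when the candidates satisfy it. This commits the agent to sending the corresponding label next, with $\varepsilon$ treated as private. On sending the label, the agent updates its registers and control state. The initial configuration is drawn in the same way. ∎

The formulae of an $\mathit{Eq}$-automaton can be read over any type, so $\mathrm{Gen}(\mathit{Eq})\subseteq\mathrm{Gen}(T)$ for every homogeneous $T$.

For a finite set $F$ of objects, an *$F$-orbit* is an orbit of the automorphisms that fix $F$ pointwise. These automorphisms map paths to paths and fix all messages with payload in $F$. We will use the following fact.

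> **(Orbit bound)** For a fixed $\mathit{Ord}$-automaton, the number of $F$-orbits of configurations, or of triples of configurations, is bounded by a polynomial in $|F|$.

Indeed, an orbit is determined by the control states and by the order of the registers relative to each other and to $F$.

## 3 Modeling with a Hidden Order

We first illustrate how an order can help without showing in the conversations. The example uses a parity of orientations, an idea from Cai, Fürer and Immerman (1992) that Bojańczyk et al. (2013) applied to computation with atoms.

A referee announces results $\mathit{beats}(x,y)$ and may finish with $\mathit{ok}$. These are the only public messages. The referee is $\mathsf{inst}$, with binary relations $\mathit{Watch}$ and $\mathit{Cur}$ over $\mathit{Ord}$, and four flags that are initially false. Each of its rules has the additional condition $\neg\mathit{Done}$:

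$$
\begin{array}{rcl}
\neg \mathit{Started} & \textbf{enables} & \mathit{start}()\\
\mathit{Started} & \textbf{enables} & \mathit{draw}()\\
\mathit{Cur}(x,y)\wedge x\neq y & \textbf{enables} & \mathit{beats}(x,y)\\
\mathit{Started}\wedge(\mathit{Odd}\vee\neg\mathit{Down}) & \textbf{enables} & \mathit{ok}()
\end{array}
$$

With two services $\mathbf f$ and $\mathbf g$, it reacts to its own messages as follows:

- On $\mathit{start}$, it adds $\mathit{Started}$ and $\mathit{Watch}(\mathbf f(),\mathbf g())$.
- On $\mathit{draw}$, it replaces the content of $\mathit{Cur}$ by $(\mathbf f(),\mathbf g())$.
- On $\mathit{beats}(x,y)$, it flips $\mathit{Down}$ if $y<x$, and flips $\mathit{Odd}$ if $\mathit{Watch}(x,y)\vee\mathit{Watch}(y,x)$.
- On $\mathit{ok}$, it adds $\mathit{Done}$.

**Theorem 3.1.** *The referee stores at most four reals, and its set of conversations is generic. Let $\mathcal X$ be any RMAS with the same conversations whose payload type has only equality; its other types are arbitrary. For every $n\ge2$, there is a conversation on $n$ objects such that every run of $\mathcal X$ producing it stores at least $n-1$ of them in a single state.*

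*Proof.* Let $n_{xy}$ count the messages $\mathit{beats}(x,y)$ in a word. If some $n_{xy}+n_{yx}$ is odd, then $\mathit{ok}$ can follow, by watching that pair. Otherwise $n_{xy}\equiv n_{yx}\pmod 2$ for all pairs. Then $\mathit{Odd}$ is false, and $\mathit{Down}$ is the parity of the number of unordered pairs with both counts odd. None of this depends on the order, so the set is generic.

Take objects $a_1,\dots,a_n$ that are not constants of $\mathcal X$, and let $u$ list $\mathit{beats}(a_i,a_j)$ once for all $i<j$. Then $u\,u\,\mathit{ok}$ is a conversation. Suppose that, in a run producing it, the state after the first $u$ omits two of the objects. Their transposition $\tau$ fixes that state and maps steps to steps. Hence $u\,\tau(u)\,\mathit{ok}$ is also a conversation.

In this word every unordered pair occurs twice, and the pairs with both counts odd are the inversions of $\tau$. Their number is odd, so the referee refuses $\mathit{ok}$, a contradiction. ∎

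A table of comparisons on the active domain fails here because it forgets how two objects compare. When they return, it may order them differently.

## 4 Elimination of Data Types

We now turn to arbitrary homogeneous types.

**Theorem 4.1.** *Let $T$ be a homogeneous data type.*

*(a) $\mathrm{Gen}(T)\subseteq\mathrm{Gen}(\mathit{Ord})$ if and only if $T$ has a thin indiscernible sequence.*

*(b) $\mathrm{Gen}(T)=\mathrm{Gen}(\mathit{Eq})$ if and only if $T$ has a thin, symmetric indiscernible sequence.*

**Example 4.1.** Indiscernible sequences exist by Ramsey's theorem. If all atomic formulae of a homogeneous type have finite VC dimension, all such sequences are thin, so one dense order replaces the type. This covers the homogeneous type with any finite number of independent dense orders.

**Example 4.2.** In the random graph, the edge relation shatters every finite set of vertices. Hence this type supports generic conversations that no state-bounded, densely-ordered implementation over $\mathit{Ord}$ can produce.

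**Example 4.3.** In the universal homogeneous partial order, all finite antichains are shattered, but an infinite increasing chain is thin. So this type can be replaced by a dense order despite its infinite VC dimension. Its symmetric sequences are antichains, so it cannot be replaced by equality.

**Example 4.4.** Consider priorities with ties: the domain is $\mathbb Q\times\mathbb N$, and objects are compared by their first component. This type is homogeneous and unstable. Objects of one priority form a thin, symmetric sequence, so equality suffices.

We prove the two directions separately, treating cases (a) and (b) together.

### 4.1 Types That Can Be Eliminated

Fix a thin indiscernible sequence, symmetric in case (b). The first step is to stretch it along the real line.

Let $I$ be the structure on $\mathbb R$ in which increasing tuples have the same atomic types as increasing tuples of the sequence. Let $G$ be the group of increasing bijections of $\mathbb R$ in case (a), and of all bijections in case (b). Members of $G$ are automorphisms of $I$.

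An *extension* is a structure containing $I$ all of whose finite substructures embed in $T$. The *pattern* of a tuple in an extension is its atomic type over the whole of $I$. The group $G$ acts on patterns by renaming the points of $I$.

**Lemma 4.2.** *Let $F\subseteq I$ be finite and let $e$ embed $F$ in $T$. The atomic types over $F$ realized in extensions are, via $e$, exactly the atomic types over $e(F)$ realized in $T$.*

*Proof.* For $\vec c$ in an extension, the substructure on $F$ and $\vec c$ embeds in $T$. By homogeneity, the embedding can be chosen to extend $e$.

Conversely, fix a type realized over $e(F)$. For finite $F'\supseteq F$, consider the types over $F'$ that extend it and are realized in $T$ under some embedding of $F'$. They form a finite set. This set is nonempty, since $e$ extends to $F'$. These sets are compatible with restriction, so compactness gives a coherent choice of one type for every $F'$. This choice describes a tuple in an extension. ∎

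The second step shows that a pattern can be stored in boundedly many registers. A set $S\subseteq\mathbb R$ *supports* a pattern, or a set of tuples, if every $g\in G$ that fixes $S$ pointwise preserves it. The next lemma is a version, for a single sequence, of the analysis of indiscernibles in Baldwin and Benedikt (2000).

**Lemma 4.3.** *For every $k$ there is $h$ such that every pattern of a $k$-tuple has a support of size at most $h$. These patterns form finitely many $G$-orbits.*

*Proof.* The pattern of a $k$-tuple is determined by a bounded number of sets

$$D=\{\vec t\in\mathbb R^r\mid\varphi(\vec t;\vec c)\},$$

where $\varphi$ is atomic and $\vec c$ consists of entries of the tuple. It suffices to find a bounded support for one such $D$.

For $a<b$, let $\tau_{ab}$ be their transposition. The *span* of the pair is $[a,b]$ in case (a) and $\{a,b\}$ in case (b). The pair is *critical* if it has a *witness*, namely a tuple $\vec t$ such that exactly one of $\vec t$ and $\tau_{ab}\vec t$ lies in $D$. In case (a) we also require that $a$ is the only point of $[a,b]$ occurring in $\vec t$.

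Suppose that $n(2r+1)$ critical pairs have disjoint spans, and fix a witness for each. A witness meets at most $r$ of the other spans. The resulting conflict graph has average degree at most $2r$, so it has an independent set of size $n$. We obtain pairs $a_i<b_i$ with witnesses $\vec t_i$, for $1\le i\le n$, such that $\vec t_i$ meets only the $i$-th of these spans.

For every $Z\subseteq\{1,\dots,n\}$, some $g\in G$ sends $\tau_{a_ib_i}\vec t_i$ to $\vec t_i$ for $i\in Z$ and fixes $\vec t_i$ for $i\notin Z$. In case (b), take the product of the transpositions indexed by $Z$. In case (a), send $b_i$ to $a_i$ for $i\in Z$ and fix the witness entries outside the spans indexed by $Z$. This finite map is increasing, so it extends to a member of $G$.

Thus $gD$ and $D$ disagree on $\vec t_i$ exactly for $i\in Z$. Each $gD$ is defined by $\varphi$ in an extension. By Lemma 4.2, $\varphi$ shatters $n$ tuples of the original sequence. Thinness therefore gives a bound $h_0$, independent of $D$, on the number of disjoint critical spans.

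It follows that a set $S$ of at most $2h_0$ points meets all critical spans. In case (b), take the union of a maximal disjoint family. In case (a), the greedy algorithm meets any finite subfamily of these closed intervals with $h_0$ points, and compactness of $[-\infty,\infty]^{h_0}$ extends this to the whole family.

Now let $g\in G$ fix $S$ pointwise, and let $\vec t\in\mathbb R^r$.

- In case (b), $g$ agrees on $\vec t$ with a product of transpositions of points outside $S$.
- In case (a), move the values of $\vec t$ to their images one at a time. First move those that $g$ raises, from largest to smallest, and then those that it lowers, from smallest to largest. No move touches or crosses another current value or a point of $S$.

In both cases no step changes membership in $D$, since otherwise a critical span would miss $S$. Hence $S$ supports $D$.

Finally, every orbit contains a pattern supported by $\{1,\dots,h\}$. Such a pattern is determined by its restriction to these points together with $r$ fixed points from each complementary interval. There are finitely many such restrictions. ∎

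The third step runs the automaton on patterns. Let $\mathcal A$ be a $T$-automaton with $k$ registers and a generic set $L$ of traces. The configurations of a new automaton $\mathcal B$ are pairs $(q,p)$, where $q$ is a control state of $\mathcal A$ and $p$ is a pattern of a $k$-tuple.

There is a transition from $(q,p)$ to $(q',p')$, with a given label over $\mathbb R$, if some extension contains tuples with patterns $p$ and $p'$ that satisfy the corresponding formula of $\mathcal A$. Initial configurations are defined likewise. These definitions are $G$-invariant.

Choose representatives $p_1,\dots,p_n$ of the orbits of patterns, each supported by $\{1,\dots,h\}$. Represent $(q,gp_i)$ by the control state $(q,i)$ and the registers $g(1),\dots,g(h)$. By the definition of support, these data determine $gp_i$. So $\mathcal B$ is an $\mathit{Ord}$-automaton in case (a) and an $\mathit{Eq}$-automaton in case (b).

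Let $w$ be a word whose objects form the set $F\subseteq I$, and let $e$ embed $F$ in $T$. If $\mathcal A$ has a path reading $e(w)$, apply Lemma 4.2 to the concatenation of its register tuples. This gives a path of $\mathcal B$ reading $w$.

Conversely, take a path of $\mathcal B$ reading $w$. Lemma 4.2 realizes its initial configuration and each of its transitions in $T$, with the prescribed types over $e(F)$. The target of one transition and the source of the next have the same type over $e(F)$. Automorphisms fixing $e(F)$ therefore join these transitions into a path of $\mathcal A$ reading $e(w)$.

Since $L$ is generic, the traces of $\mathcal B$ are exactly $L$. By Lemma 2.1, this proves both "if" directions.

### 4.2 Types That Cannot Be Eliminated

Assume now that no indiscernible sequence is thin, in case (a), or that none is both thin and symmetric, in case (b).

The difficulty is that the relations of $T$ may be useless on the particular objects that a conversation mentions. Ramsey's theorem only guarantees that they are useful *somewhere* in a large set. We therefore pose the same question on every small configuration of a large set. The answers must be forced to agree, in a way that does not let a weaker system accumulate information from the repetitions.

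The first step locates the useful configurations.

**Lemma 4.4.** *There is a computable function $N$ such that every $A\subseteq\Delta_T$ with $|A|\ge N(m)$ satisfies (i) in case (a), and (i) or (ii) in case (b):*

*(i) Some atomic formula shatters a set of $m$ tuples from $A^r$.*

*(ii) There are distinct $a_1,b_1,\dots,a_m,b_m\in A$, an atomic formula $\psi$, and $\vec c\in\Delta_T^r$ such that, for each $i$, exactly one of $\psi(a_i,b_i;\vec c)$ and $\psi(b_i,a_i;\vec c)$ holds.*

*Proof.* A finite indiscernible sequence of length at least $r$ is determined, up to isomorphism, by its length and the atomic type of its first $r$ members. If that type occurs in arbitrarily long indiscernible sequences, homogeneity lets us extend the sequence forever. There are finitely many such types. So there is $\ell_0$ such that every finite indiscernible sequence of length at least $\ell_0$ extends to an infinite one.

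By Ramsey's theorem, for a computable $N$, the set $A$ contains an indiscernible sequence of length $\ell_0+r(m+1)$. Consider an infinite continuation of it.

If the continuation is not thin, it has $m$ shattered tuples, which involve at most $rm$ members. An automorphism moves these to the beginning of the sequence, giving (i).

Otherwise we are in case (b), and the continuation is not symmetric. Then exchanging two adjacent entries of some increasing tuple of length at most $r$ changes the truth of an atomic formula. By indiscernibility, we can choose the other entries among the first $2m+r$ members so as to leave $2m$ members in the gap occupied by the exchanged entries. Taking the other entries as $\vec c$, padded to length $r$, gives (ii). ∎

A *plan* consists of disjoint finite sets of *slots* $V\neq\emptyset$, *objects* $A$ with $|A|\ge N(|V|)$, and *names* $K$. It assigns a *layout* to each name, and every possible layout must be assigned to some name. There are two kinds of layout:

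- A *set layout* gives each slot $v$ a tuple $\vec t_v\in A^r$.
- A *sign layout*, present only in case (b), gives each slot $v$ a pair $(a_v,b_v)\in A^2$, with all $2|V|$ objects distinct.

Plans form a decidable class of finite relational structures. The second step makes them checkable.

**Lemma 4.5.** *Let $\mathcal C$ be a decidable, isomorphism-closed class of finite relational structures. One can construct a larger signature with a unary symbol $U$, and a generic set of lists of facts, called certificates, such that:*

1. *the restrictions of certificates to $U$ and to the original signature are exactly the members of $\mathcal C$;*
2. *an $\mathit{Eq}$-automaton recognizes the lists of facts that are not certificates.*

*Proof.* Fix a decision procedure for $\mathcal C$. Consider the finite structures whose $U$-part, under some enumeration, is accepted in at most as many steps as the whole structure has elements. This class is in NP. By Fagin's theorem (1974), it consists of the reducts of the finite models of a first-order sentence. Padding shows that every member of $\mathcal C$ occurs as a $U$-part.

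Add a unary relation for the domain and a relation for each subformula. The sentence becomes a finite conjunction of conditions $\forall\vec x\,\theta$, where $\theta$ is a Boolean combination of atoms and existentially quantified atoms. A certificate is a list whose set of facts satisfies these conditions.

To recognize a violation, guess a condition and values for $\vec x$. While reading the list, record which of the finitely many constituents of $\theta$ are witnessed, and accept if $\theta$ is false. ∎

The third step defines the protocol. A *round* is a word

$$\mathit{open}(s)\ \ \langle\text{first half}\rangle\ \ \mathit{mid}\ \ \langle\text{second half}\rangle\ \ \mathit{close},$$

whose halves are lists of *entries* $\mathit{in}(v,\vec t)$, $\mathit{out}(v,\vec t)$ or $\mathit{sign}(v,a,b)$. A slot is *marked* in a round if it has an $\mathit{in}$ entry in both halves, or different $\mathit{sign}$ entries in the two halves.

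A word of messages $\mathit{swap}(v,v')$ denotes the product of the corresponding transpositions, from left to right. A word is *proper* if it satisfies the following conditions.

- **(P1)** It is a list of facts followed by a sequence of rounds and swaps.
- **(P2)** The facts form a certificate of a plan.
- **(P3)** Swaps have arguments in $V$, and the names of the rounds are exactly the members of $K$. Each half of a round named $s$ consists of one entry for each slot $v$. If $s$ has a set layout, this entry is $\mathit{in}(v,\vec t_v)$ or $\mathit{out}(v,\vec t_v)$. If $s$ has a sign layout, it is $\mathit{sign}(v,a_v,b_v)$ or $\mathit{sign}(v,b_v,a_v)$.
- **(P4)** Each round has at most one marked slot. If the swaps between two consecutive rounds denote $\pi$, then $v$ is marked in the first exactly when $\pi(v)$ is marked in the second.

A word is *refused* if it is proper and some round, hence every round, has a marked slot. Let $L$ consist of all words over these messages, together with $w\,\mathit{ok}$ for each such word $w$ that is not refused. The definition uses only equality, so $L$ is generic. The device of accepting all malformed encodings comes from undecidability proofs for register automata (Neven, Schwentick and Vianu 2004).

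**Lemma 4.6.** $L\in\mathrm{Gen}(T)$.

*Proof.* It suffices to recognize the words that are not refused. We then let final states emit $\mathit{ok}$ and stop, add a component that reads every word without $\mathit{ok}$, and apply Lemma 2.1.

For each condition, there is an $\mathit{Eq}$-automaton that accepts exactly its violations among the words satisfying the earlier conditions.

- For (P1), finite control suffices.
- For (P2), use Lemma 4.5.
- A violation of (P3) has a witness consisting of boundedly many objects, such as a name, a slot and a tuple. Guess them in advance, look them up in the facts, and check the rest of the word, choosing the offending half nondeterministically when needed.
- For (P4), storing the first entry of a guessed slot suffices to decide whether it is marked. One register follows a slot through the swaps.

The union of these automata recognizes exactly the improper words. We add a $T$-automaton that guesses a round, an atomic formula and a tuple $\vec c$, and performs one of two tests.

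- In a set round, it requires $\varphi(\vec t;\vec c)$ for all entries $\mathit{in}(v,\vec t)$ of the first half, and $\neg\varphi(\vec t;\vec c)$ for all such entries of the second half.
- In a sign round, it requires that exactly one of $\psi(a,b;\vec c)$ and $\psi(b,a;\vec c)$ holds for each entry $\mathit{sign}(v,a,b)$. It also requires that $\psi(a,b;\vec c)$ holds for an even number of entries in the round.

Consider a proper word. If the first test succeeds, no slot is marked. If the second succeeds, the number of marked slots is even, and so it is zero by (P4). Conversely, suppose that no slot is marked. Every layout has a round, including one supplied by Lemma 4.4 for the set $A$. On that round a test succeeds. ∎

The last step is the lower bound. Suppose that $L$ is the set of traces of an automaton $\mathcal B$ with $k$ registers, over $\mathit{Ord}$ in case (a) and over $\mathit{Eq}$ in case (b). In both cases $\mathcal B$ is an $\mathit{Ord}$-automaton, so the orbit bound applies. Fix a plan with $m$ slots, where $m$ is sufficiently large in terms of $\mathcal B$.

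We first show that suitable swaps make $\mathcal B$ lose track of most slots.

**Lemma 4.7.** *There is a word $\lambda$ of swaps over $V$ with the following property. Whenever $p\xrightarrow{\lambda}q$, there are $\mathit{In},\mathit{Out}\subseteq V$, each of size at least $3m/4$, such that for all $v\in\mathit{In}$ and $v'\in\mathit{Out}$, some word $\lambda'$ of swaps over $V$ takes $v$ to $v'$ and satisfies $p\xrightarrow{\lambda'}q$.*

*Proof.* Let $W$, polynomial in $m$, bound the number of $F$-orbits of configurations for $|F|\le m+2k$. Let $\mu$ be a word of swaps whose prefixes denote all permutations of $V$, and put $\lambda=\mu^W$.

Given $p\xrightarrow{\lambda}q$, let $F$ consist of $V$ and the objects in $p$ and $q$. The $F$-orbits form a finite automaton over swaps. Its paths lift to paths of $\mathcal B$ starting at any member of the first orbit. The orbits of $p$ and $q$ are singletons.

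The given path visits the same orbit $z$ at two of the $W+1$ boundaries of the copies of $\mu$. The permutations denoted by loops at $z$ are closed under products, so they form a subgroup $H$ of $\mathrm{Sym}(V)$.

Suppose that two prefixes $\alpha,\beta$ of the loop just found end in the same orbit, and let $\gamma$ be the remainder of the loop after $\alpha$. Both $\alpha\gamma$ and $\beta\gamma$ label loops at $z$, so $H\alpha=H\beta$. Every permutation occurs as a prefix. Hence $H$ has index at most $W$.

If all orbits of $H$ on $V$ had size less than $3m/4$, some union of them would have size $j$ between $m/4$ and $3m/4$. The index would then be at least $\binom mj\ge2^{m/4}>W$. So $H$ has an orbit $O$ of size at least $3m/4$.

Write $\lambda=\lambda_1\lambda_2$, where the path is at $z$ after $\lambda_1$. Let $\mathit{In}$ be the preimage of $O$ under $\lambda_1$, and let $\mathit{Out}$ be the image of $O$ under $\lambda_2$. Insert a suitable loop at $z$ and lift the resulting path. ∎

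Next, we plant a mark in a round without $\mathcal B$ noticing. We use the following bound of Kaibel and Weltge (2015, proof of Theorem 1).

> Let $\mathcal P,\mathcal Q$ be families of subsets of an $n$-element set, with $|X\cap Y|\ne1$ for all $X\in\mathcal P$ and $Y\in\mathcal Q$. Then at most $2^n$ pairs in $\mathcal P\times\mathcal Q$ are disjoint.

**Lemma 4.8.** *Every name $s$ has a round $R_s$, of the form prescribed by (P3) and without marked slots, with the following property. Whenever $p\xrightarrow{R_s}q$ and $E\subseteq V$ has size at most $m/2$, there is a round $R'$ for $s$, of the prescribed form, such that $p\xrightarrow{R'}q$ and $R'$ has exactly one marked slot, which lies outside $E$.*

*Proof.* Suppose that $s$ has a sign layout, so that $\mathcal B$ is an $\mathit{Eq}$-automaton. Let both halves of $R_s$ list the entries $\mathit{sign}(v,a_v,b_v)$. Let $p'$ be the configuration after $\mathit{mid}$ on the given path. Since $m/2>2k$, there is $v\notin E$ such that neither $a_v$ nor $b_v$ occurs in $p'$ or $q$. Apply their transposition to the path from $p'$ to $q$. This preserves its endpoints and changes only the entry of $v$.

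Suppose now that $s$ has a set layout, and list the slots in a fixed order. Let $\alpha(X)$ be the part of the round up to $\mathit{mid}$ in which $X\subseteq V$ is the set of slots with $\mathit{in}$ entries. Define $\beta(Y)$ likewise for the rest of the round. Each triple of configurations determines a *rectangle*

$$\{X\mid p\xrightarrow{\alpha(X)}p'\}\times\{Y\mid p'\xrightarrow{\beta(Y)}q\}.$$

The rectangle depends only on the $F$-orbit of the triple, where $F$ consists of the at most $(r+1)m+1$ objects occurring in the round. So the number of rectangles is bounded by a polynomial in $m$ that is independent of $s$.

Call a rectangle *small* if it contains at most $6^{m/2}$ disjoint pairs. There are $3^m$ disjoint pairs, and $3>\sqrt6$. Hence some disjoint pair $(X,Y)$ lies in no small rectangle. Put $R_s=\alpha(X)\beta(Y)$.

A path from $p$ to $q$ reading $R_s$ gives a rectangle containing $(X,Y)$. Suppose that this rectangle contains no pair whose intersection is a single slot outside $E$. Fix disjoint restrictions of the two sets to $E$, which can be done in $3^{|E|}$ ways. For each choice, the Kaibel–Weltge bound applies on $V\setminus E$. The rectangle therefore contains at most

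$$3^{|E|}\,2^{m-|E|}\le6^{m/2}$$

disjoint pairs, so it is small, a contradiction. Thus it contains a pair $(X',Y')$ with $X'\cap Y'=\{v\}$ and $v\notin E$. Take $R'=\alpha(X')\beta(Y')$. ∎

We now put everything together. Let $u$ be a certificate of the plan, let $K=\{s_1,\dots,s_n\}$, and consider

$$w=u\ R_{s_1}\ \lambda\ R_{s_2}\ \lambda\ \cdots\ \lambda\ R_{s_n}.$$

No slot is marked, so $\mathcal B$ has a path reading $w\,\mathit{ok}$. Fix one. Lemma 4.7 gives sets $\mathit{In}_j$ and $\mathit{Out}_j$ for the $j$-th copy of $\lambda$. Put $\mathit{Out}_0=\mathit{In}_n=V$ and

$$E_j=V\setminus(\mathit{Out}_{j-1}\cap\mathit{In}_j).$$

Then $|E_j|\le m/2$. By Lemma 4.8, replace the $j$-th round by one whose only marked slot is some $v_j\notin E_j$. Since $v_j\in\mathit{In}_j$ and $v_{j+1}\in\mathit{Out}_j$, we can replace the $j$-th copy of $\lambda$ by swaps that take $v_j$ to $v_{j+1}$.

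Every replacement preserves the configurations at its two ends. So the resulting word $w'$ can still be followed by $\mathit{ok}$. But $w'$ is proper and has marked slots, so it is refused, a contradiction.

By Lemma 2.1, $L\notin\mathrm{Gen}(\mathit{Ord})$ in case (a), and $L\notin\mathrm{Gen}(\mathit{Eq})$ in case (b). Together with Lemma 4.6, this completes the proof of Theorem 4.1. ∎

### 4.3 Elimination from a Given System

Theorem 4.1 concerns all generic systems over a type. For individual systems, no effective criterion exists.

**Theorem 4.9.** *Given a state-bounded RMAS over $\mathit{Ord}$ whose set of conversations is promised to be generic, it is undecidable whether this set belongs to $\mathrm{Gen}(\mathit{Eq})$.*

*Proof.* Given a Turing machine, let $\mathcal C$ consist of the finite sets whose size bounds its running time on the empty input. Apply Lemma 4.5. Allow all words of facts and $\mathit{beats}$ messages. Allow a final $\mathit{ok}$ unless the word is a certificate followed by a sequence of results after which the referee of Section 3 refuses $\mathit{ok}$.

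This set is generic. An $\mathit{Ord}$-automaton permits $\mathit{ok}$ by detecting a word of the wrong shape, by detecting a non-certificate, or by running the referee. Lemma 2.1 effectively gives a state-bounded RMAS.

If the machine does not halt, there are no certificates. Then $\mathit{ok}$ is never refused, and equality suffices. If it halts, apply the argument of Theorem 3.1 after a fixed certificate. It shows that no equality-only implementation is state-bounded. ∎

## 5 Conclusion

Replacing a dense order by a table on the active domain is exact for the persistence-preserving logic of Calvanese, Delzanno and Montali. We have shown that no state-bounded replacement by equality can in general preserve finite conversations, even when these are independent of the order. For homogeneous types and generic conversations, Theorem 4.1 gives the exact range of elimination, both into equality and into dense orders.

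The result parallels the generic collapse theorems of Baldwin and Benedikt, but its criterion is necessary as well as sufficient, and it concerns a single sequence rather than the whole type. We leave open when $\mathrm{Gen}(T)\subseteq\mathrm{Gen}(T')$ holds for two arbitrary homogeneous types, and what the corresponding boundaries are for infinite conversations.
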